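# Learning Adversarial Average-Reward Linear CMDPs: Strong Duality and $\sqrt T$ Regret on Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite-horizon linear constrained Markov decision processes (CMDPs) in which an oblivious adversary changes the reward and the constraint at every step. The state space may be infinite, the transition kernel is unknown, there are no resets, and policies may mix arbitrarily slowly. We assume that all feature directions can be reached from every state, which is a quantitative form of aperiodic communication. We give a polynomial-time algorithm whose regret and constraint violation, measured in expectation, are $\widetilde{\mathcal O}(\sqrt T)$. Neither the bounds nor the running time depend on the number of states, and no Slater condition is needed. The algorithm combines two ideas. The first is an online optimizer that mixes only polylogarithmically many fixed targets. The second is a randomized restart rule that removes the bias caused by an inaccurate model. Under the same assumption and strict feasibility, we also prove strong duality over stationary policies for linear CMDPs with infinite state spaces.

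## 1 Introduction

CMDPs describe agents that must earn reward while meeting a safety or resource requirement (Altman, 1999). In continuing tasks such as network control, the system is never reset, the state space is large, and prices and limits change unpredictably. Existing theory covers only some of these features at a time.

For fixed rewards, Chen et al. (2022) and Ghosh et al. (2023) gave efficient algorithms with regret $\widetilde{\mathcal O}(T^{2/3})$ in tabular and $\widetilde{\mathcal O}(T^{3/4})$ in linear average-reward CMDPs. Yu, Baek and Lee (2026) proved strong duality for finite weakly communicating CMDPs and improved the linear bound to $\widetilde{\mathcal O}(T^{2/3})$. They asked for duality on infinite spaces, and for $\sqrt T$ bounds with computation independent of the number of states. Yu, Bae and Lee (2026) have since obtained $\sqrt T$ bounds in the tabular case.

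For changing rewards and constraints, square-root bounds are known in episodic linear CMDPs (Yu, Wei and Lee, 2026). The standard results without resets assume a finite state space and a known kernel, even when there is no constraint (Even-Dar et al., 2009; Chandrasekaran and Tewari, 2021). The obstacle is that the agent must control its state distribution at every step. Under a slowly mixing policy, that distribution is very sensitive to estimation error.

This paper handles all three features together. Our contributions are as follows.

- We give a polynomial-time algorithm with $\widetilde{\mathcal O}(\sqrt T)$ regret and violation for adversarial average-reward linear CMDPs (Theorem 2). The dependence on $T$ is optimal up to logarithms. The unknown transition measures are nonparametric, and no simulator or exploratory policy is supplied. Violation at one step cannot be offset by slack at another.
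- We prove strong duality over stationary policies for reachable linear CMDPs with Borel state spaces and finite action spaces (Theorem 1).

Related work, including the origin of the tools we use, is discussed in Appendix A.

## 2 Preliminaries

**Linear transitions.** The state space $\mathcal S$ is standard Borel and the action space $\mathcal A$ is finite. A known measurable feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. For $x\in\mathbb R^d$, write $\bar x=(1,x)$. We assume
$$P(\cdot\mid s,a)=\bar\phi(s,a)^\top\psi(\cdot)$$
for an unknown vector $\psi$ of signed measures. Every linear MDP of Jin et al. (2020) has this form in coordinates on the affine hull of its features.

Write $\phi_t=\phi(s_t,a_t)$. Let $\Pi$ be the set of stationary randomized policies. For $\pi\in\Pi$, put $\phi(s,\pi)=\sum_a\pi(a|s)\phi(s,a)$ and define the matrix $M_\pi$ by
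$$\mathbb E[\phi(s',\pi)\mid s,a]=M_\pi\bar\phi(s,a).$$
Adding the first row $(1,0,\dots,0)$ gives a square matrix $\bar M_\pi$.

**Long-run features.** Fix the initial state. Let $\mathcal X$ be the set of limit points of $\frac1n\sum_{t\le n}\mathbb E_\pi\phi_t$ over all policies, including history-dependent ones. For $\pi\in\Pi$ the limit $x^\pi$ exists, because the powers of $\bar M_\pi$ are bounded (Lemma 1). The gain of $\pi$ for an affine reward $r(\phi(s,a))$ is $r(x^\pi)$.

**Online adversarial CMDP.** Before the interaction, an adversary fixes affine 1-Lipschitz functions $r_t,g_t:\mathbb R^d\to\mathbb R$ for $t\le T$. Both are revealed after $a_t$ is chosen. Given a threshold $b$, assume that
$$\mathcal X^*=\{x\in\mathcal X:g_t(x)\ge b\text{ for all }t\}$$
is nonempty. Define
$$\mathrm{Regret}(T)=\sup_{x\in\mathcal X^*}\sum_{t=1}^T\big(r_t(x)-\mathbb E\,r_t(\phi_t)\big),\qquad \mathrm{Violation}(T)=\sum_{t=1}^T\big[b-\mathbb E\,g_t(\phi_t)\big]_+ .$$
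For fixed $r$ and $g$, the benchmark is $T$ times the optimal constrained gain.

**Assumption 1 (Reachability).** There are known $H\in\mathbb N$ and $\sigma\in(0,1]$ such that, for every state $s$, some policy satisfies $\mathbb E[\bar\phi_H\bar\phi_H^\top\mid s_1=s]\succeq\sigma I$.

This policy is unknown and may depend on $s$. In a finite weakly communicating MDP, the assumption holds for some $H$ and $\sigma$ whenever the recurrent class is aperiodic under the uniform policy and its features affinely span $\mathbb R^d$. Other policies may be periodic, multichain or arbitrarily slow to mix. Appendix B shows that communication alone is insufficient.

## 3 Strong duality

**Theorem 1.** Suppose that Assumption 1 holds. Let $r,g$ be affine, with $g(x^\pi)>b$ for some $\pi\in\Pi$. Then
$$\sup_{\pi\in\Pi}\{r(x^\pi):g(x^\pi)\ge b\}=\min_{\lambda\ge0}\ \sup_{\pi\in\Pi}\ \big\{r(x^\pi)+\lambda(g(x^\pi)-b)\big\}.$$
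Both sides equal $\sup\{r(x):x\in\mathcal X,\ g(x)\ge b\}$.

### 3.1 Challenges and techniques: strong duality

On an infinite state space, the occupation measures need not form a polytope, and no single state need ever be revisited. We use instead the fact that covering all feature directions forces the chain to forget its past. The next three lemmas are also the basis of the algorithm.

**Lemma 1.** If a law $q$ on pairs has $\mathbb E_q\bar\phi\bar\phi^\top\succeq\sigma'I$, then its next-state law satisfies $qP\ge\frac{\sigma'}2P(\cdot|s,a)$ for all $(s,a)$. Under Assumption 1, an affine function bounded in absolute value by 1 on the features has coefficient norm at most $\sigma^{-1/2}$. Moreover, $\|\bar M_\pi^k\|\le\sqrt{2/\sigma}$ for all $\pi\in\Pi$ and $k\ge0$.

**Lemma 2.** Under Assumption 1 there are a law $\mu$ on pairs and a polynomial-time procedure REGENERATE with the following properties.

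1. $\mathbb E_\mu\bar\phi\bar\phi^\top\succeq\frac\sigma2I$.
2. The procedure takes a fixed number $\tau\le\mathrm{poly}(d,H,1/\sigma,\log|\mathcal A|)\log T$ of steps.
3. From every starting state, the law of its last pair is within total variation $T^{-3}$ of $\mu$.

Put $y=\mathbb E_\mu\phi$, $\Gamma=\mathrm{Cov}_\mu(\phi)\succeq\frac\sigma2I$ and $D=48\tau/\sigma$. The agent knows neither $y$ nor $\Gamma$.

A *run* of $\pi$ with rate $\kappa$ starts from a given pair, follows $\pi$, and stops with probability $\kappa$ after each step. Its *mean feature* is $\kappa\,\mathbb E\sum_{t\in\text{run}}\phi_t$. If the first pair has law $\mu$, this is the unique zero of the *residual*
$$e_\kappa(x,\pi)=x-\kappa y-(1-\kappa)M_\pi\bar x .$$
Let $\mathcal X_\kappa$ be the closed convex hull of these zeros over $\pi\in\Pi$.

**Lemma 3.** Let $1/T\le\kappa\le1$ and $\|w\|\le1$. The optimal action-value function $Q$ for reward $w^\top\phi$ and discount $1-\kappa$ is affine in $\phi$, with span at most $D$ on the unit ball. Every $x\in\mathcal X$ satisfies $w^\top x\le\kappa Q(y)+\kappa D$ and lies within distance $\kappa D$ of $\mathcal X_\kappa$.

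## 4 Algorithm for adversarial average-reward linear CMDPs

### 4.1 Challenges and techniques: adversarial linear CMDPs

A finite-horizon approximation with episodes of length $L$ pays about $T/L$ at episode boundaries and $\sqrt{LT}$ for reacting late. This gives $T^{2/3}$. To reach $\sqrt T$, the agent must adjust its state distribution continuously while restarting only about $\sqrt T$ times. Between restarts, a model error of $T^{-1/2}$ per step can accumulate to a constant. Value clipping does not remove this error, because the current policy's bias for the next reward $r_t$ can have a large span.

Our first idea is to correct the error through the restart distribution. If runs start from a law with mean $y+e_\kappa(x,\pi)/\kappa$, then their mean feature is exactly $x$. The mean feature is linear in the starting law. An *unbiased* estimate of the residual therefore gives the right expectation, provided it is small enough to define a valid starting law.

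Such an estimate needs many fresh transitions near the target $x$, so we can afford only a few targets. Our second idea is an online optimizer that changes its set of targets only $\widetilde{\mathcal O}(d^2)$ times. Each change earns a surplus, which pays for making the next change harder to trigger.

### 4.2 Proposed algorithm

The algorithm has a *planner*, which chooses points $x_t\in\mathbb R^d$, and a *tracker*, which chooses actions so that $\mathbb E\phi_t\approx\mathbb Ex_t$. Below, $c_1$ is a small absolute constant and $C_0$ is a large one.

**Algorithm 1 (Planner).** Start with $\mathcal K=\{\|x\|\le2\}$ and $B=8d\sqrt T\log(2d)/c_1$. Each *phase* proceeds as follows.

1. Let $R$ be the sum of all rewards revealed so far. Let $\rho$ have density proportional to $e^{R/B}$ on $\mathcal K$, and put $\Delta(x)=(\max_{\mathcal K}R-R(x))/B$. Compute $c$ and $\Sigma$ with
$$\tfrac12\mathrm{Cov}(\rho)\preceq\Sigma\preceq\mathrm{Cov}(\rho),\qquad\|c-\mathbb E_\rho X\|_{\Sigma^{-1}}\le\tfrac1{100\sqrt d}.$$
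The *anchors* $x^1,\dots,x^{2d}$ are $c$ plus or minus one tenth of a column of $\Sigma^{1/2}$.
2. At step $t$, let $U_t$ be the sum of the rewards revealed earlier in the phase. Set
$$p_t(j)=\frac1{4d}+\frac12\,\frac{\exp(U_t(x^j)/\sqrt T)}{\sum_{j'}\exp(U_t(x^{j'})/\sqrt T)},\qquad x_t=\sum_jp_t(j)x^j .$$
3. A *cut* is an affine function $h$ with $h(x^j)\ge1$ for some anchor. If $g_t(x^j)<b-1/T$, a positive multiple of $b-1/T-g_t$ is used as a cut. The tracker may also report one. The phase ends after step $t$ if there is a cut, or if $\|\nabla U_{t+1}\|_\Sigma\ge50c_1B/\sqrt d$.
4. If there is a cut $h$, intersect $\mathcal K$ with the halfspace $\{h\le(d+1+\Delta)/(13d)\}$. In all cases, multiply $B$ by $1+c_1/(4d^2\log2T)$.

The tracker starts afresh in each phase and works in *stages* $i=0,1,2,\dots$. Let $\iota=\lceil C_0\log(2dT|\mathcal A|)\rceil$, $N=\lceil\iota/\sigma\rceil$ and $\beta=\iota\sqrt d$. For $i\ge1$, set
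$$\kappa_i=\frac{2^{1-i}\sigma}{D^2},\quad\epsilon_i=\frac{\kappa_i}{64N},\quad\delta_i=\frac{\epsilon_i}{1200d^{3/2}},\quad m_i=\Big\lceil\frac{100\kappa_i\beta^2}{\delta_{i+1}^2}\Big\rceil,\quad n_i=2\Big\lceil\frac{d\iota^3m_i}{\kappa_i}\Big\rceil .$$
Also set $m_0=\lceil25\beta^2/(\sigma\delta_1^2)\rceil$.

**Algorithm 2 (Tracker, stage $i\ge1$).** The previous stage supplies, for each $j$, a point $z_j$, a policy $\pi_j$ and an estimate $\hat f_j$ of $M_{\pi_j}\bar z_j$. Write $\kappa=\kappa_i$.

1. *Calibrate.* Use fresh calls to REGENERATE to obtain feature samples. Let $\hat y$ average $\iota^2N^2$ of them. From $N$ further pairs of samples $\phi',\phi''$, form $\hat\Gamma_l=\frac12(\phi''-\phi')(\phi''-\phi')^\top$. Set
$$G=\sum_{k=0}^{N-1}\prod_{l=1}^k(I-\hat\Gamma_l),\qquad\hat e_j=z_j-\kappa\hat y-(1-\kappa)\hat f_j .$$
2. *Define the restart rule.* Put $\alpha_t(j)=(p_t(j)-(1-\kappa)p_{t-1}(j))/\kappa$ and
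$$u_{t,j}=\frac{2}{\kappa\alpha_t(j)}\,G\Big[(p_t(j)-p_{t-1}(j))(z_j-\hat y)+p_{t-1}(j)\hat e_j\Big].\tag{1}$$
Replace $u_{t,j}$ by $0$ if its norm exceeds $1/2$.
3. *Play for $n_i$ steps.* A run with label $j$ follows $\pi_j$ with rate $\kappa$. Begin with a run of label 1. Whenever a run stops, do the following.
   - Call REGENERATE twice. Let $\phi',\phi''$ be the two last features, the second occurring at step $t$.
   - Draw $j\sim\alpha_t$. With probability $\frac12(1+u_{t,j}^\top(\phi''-\phi'))$, make step $t$ the first step of a run with label $j$.
   - Otherwise, call REGENERATE once more. Its last step starts a *plain* run, with a new label drawn from $\alpha_{t+\tau}$.

**Batches.** The *checkpoint* of a stage is the midpoint of its $n_i$ playing steps. Batch $(j,0)$ consists of the first $m_i$ plain runs with label $j$. Batches $(j,1),\dots,(j,\iota)$ are successive groups of $m_i$ such runs starting after the checkpoint. Let $\Lambda_{j,l}=\sum\bar\phi\bar\phi^\top$, summed over the steps of batch $(j,l)$.

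Stage 0 simply calls REGENERATE $(\iota+1)m_0$ times and treats each last step as a plain run of length one. Its $\iota+1$ batches serve all labels, and its checkpoint follows batch 0.

The next two procedures prepare stage $i$ from the data of stage $i-1$. In both, $(\kappa,\epsilon)=(\kappa_i,\epsilon_i)$.

**Matching (at the checkpoint).** Pool the batches $(j,0)$. Let $\widetilde M_\pi$ be the least-squares estimate of $M_\pi$ from their transitions, and let $\tilde y$ average the first features of their runs. Substituting these in $e_\kappa$ defines $\tilde e$. For $\|w\|\le1$, let
$$\pi_w(a|s)\propto\exp\big(T\log(2|\mathcal A|)\,w^\top\phi(s,a)\big).$$

To *test* a point $z$, run $T^2$ rounds of online gradient ascent on the unit ball, using gain vector $\tilde e(z,\pi_w)$ at the iterate $w$. If some iterate has $w^\top\tilde e(z,\pi_w)>\epsilon$, the test fails and returns the affine function $x\mapsto w^\top\tilde e(x,\pi_w)$. Otherwise it passes and returns the statewise average of the policies $\pi_w$.

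For each $j$, run $T^2$ rounds of online gradient descent on the ball $\mathcal B_j=\{\|z-x^j\|\le2\kappa D\}$. Test each iterate, and use the returned affine function as the loss. If a test passes, its point and policy become $(z_j,\pi_j)$. If all tests fail, let $\ell$ be the average loss. The cut
$$h=\tfrac2\epsilon\big(\ell-2\kappa D\|\nabla\ell\|\big)\tag{2}$$
is then reported at the *end* of stage $i-1$.

**Debiasing (after the checkpoint).** Fix $j$ and set $v_0=\bar z_j$. For $l=1,\dots,\iota$, give each transition $(s,a,s')$ of batch $(j,l)$ the weight
$$\omega=\bar\phi(s,a)^\top\Lambda_{j,0}^{-1}v_{l-1},\qquad\text{and then set}\qquad v_l=v_{l-1}-\Lambda_{j,l}\Lambda_{j,0}^{-1}v_{l-1}.$$
Stop early if the data run out or the $\Lambda_{j,0}^{-1}$-norm of $v_l$ fails to halve. Return $\hat f_j=\sum\omega\,\phi(s',\pi_j)$, summed over all weighted transitions.

If a batch $(j,0)$ is incomplete at the checkpoint, or $\Lambda_{j,0}\not\succeq I$, use $z_j=x^j$, uniform policies and zero weights. If step 1 of the planner fails, use arbitrary anchors of norm at most 2. These cases have negligible probability.

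**Theorem 2.** Under Assumption 1, for every oblivious sequence $(r_t,g_t)_{t\le T}$ with $\mathcal X^*\ne\varnothing$,
$$\mathrm{Regret}(T),\ \mathrm{Violation}(T)\ \le\ \widetilde{\mathcal O}\big(d^{7/2}\tau\sigma^{-2}\sqrt T+d^6\tau^5\sigma^{-9}\big).$$
In particular, both are at most $\mathrm{poly}(d,H,1/\sigma,\log(T|\mathcal A|))\sqrt T$. The running time is polynomial in $d,H,1/\sigma,|\mathcal A|$ and $T$. Features are evaluated only at visited states.

**Comparisons with prior works.** Yu, Baek and Lee (2026) require fixed rewards, a finite state space, a Slater constant, and an optimal stationary policy with known bias spans. Theorem 2 replaces these requirements by Assumption 1 and lowers the exponent from $2/3$ to $1/2$. Their bounds hold with high probability, whereas ours concern expectations.

Chandrasekaran and Tewari (2021) obtain $\sqrt T$ regret in finite communicating MDPs with a deterministic self-loop. They compare with the actual returns of deterministic policies, assume a known kernel, and in general use exponential time.

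### 4.3 Outline of analysis

**Step 1: The planner needs few phases.** Call a cut $h$ *valid* if
$$h(x)\le\frac{1+\|x-c\|_{\Sigma^{-1}}}{60d}\qquad\text{for all $x$ within distance $1/T$ of }\mathcal X^*.$$
Cuts from violated constraints are valid, since they are nonpositive on this set.

**Lemma 4.** If all cuts are valid and step 1 of the planner always succeeds, there are $\widetilde{\mathcal O}(d^2)$ phases. Moreover, $\sum_t(r_t(x)-r_t(x_t))\le\widetilde{\mathcal O}(d^2\sqrt T)$ for all $x\in\mathcal X^*$.

**Step 2: Each stage supplies enough data for the next.** For a stage $i\ge1$, let $\mathcal G$ be the history at the preceding checkpoint. Put $e_j=e_{\kappa_i}(z_j,\pi_j)$ and
$$\xi_j=\sum\omega\big(\phi(s',\pi_j)-M_{\pi_j}\bar\phi(s,a)\big).$$

**Lemma 5.** Always $\mathbb E[\xi_j\mid\mathcal G]=0$ and $\|\xi_j\|\le10T$. With probability at least $1-T^{-12}$, the hypotheses of Lemma 4 hold, and in every stage $i\ge1$,
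$$\|e_j\|\le2\epsilon_i,\quad\|\xi_j\|\le\epsilon_i,\quad\kappa_i\|\hat y-y\|\le\epsilon_i,\quad\|\hat f_j-M_{\pi_j}\bar z_j-\xi_j\|\le T^{-12}.$$

Here and in Lemma 6, REGENERATE is treated as an exact sampler. Appendix D justifies this.

**Step 3: The tracker follows the planner in expectation.**

**Lemma 6.** $\sum_{t\le T}\|\mathbb E[\phi_t-x_t]\|\le\widetilde{\mathcal O}(d^{7/2}\tau\sigma^{-2}\sqrt T+d^6\tau^5\sigma^{-9})$.

Theorem 2 follows because rewards and constraints are affine.

## 5 Conclusion

Under reachability, linear CMDPs can be learned at the rate $\sqrt T$ in polynomial time from one trajectory, even when rewards and constraints are adversarial. Stationary policies also retain strong duality on infinite state spaces. We leave open high-probability bounds and the optimal dependence on $d$, $H$ and $\sigma$.

## References

- Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári, G. Weisz. Exploration-enhanced POLITEX. arXiv, 2019.
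- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- D. Bertsimas, S. Vempala. Solving convex programs by random walks. JACM, 2004.
- G. Chandrasekaran, A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.
- L. Chen, R. Jain, H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. ICML, 2022.
- T. Cover. Universal portfolios. Mathematical Finance, 1991.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
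- A. Ghosh, X. Zhou, N. Shroff. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. ICLR, 2023.
- K. Hong, A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- A. Kalai, S. Vempala. Simulated annealing for convex optimization. Mathematics of Operations Research, 2006.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.
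- B. M. Moreno, M. Brégère, P. Gaillard, N. Oudjane. Online Markov decision processes with terminal law constraints. arXiv:2601.07492, 2026.
- G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.
- K. Yu, B. Baek, D. Lee. Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586, 2026.
- K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. NeurIPS, 2020.

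## Appendix A. Related work

**Average-reward and online MDPs.** Hong and Tewari (2025) obtain $\sqrt T$ regret with state-independent computation in unconstrained linear MDPs with fixed rewards. Dai et al. (2022) treat adversarial communicating MDPs with bandit feedback and a known kernel. Moreno et al. (2026) study unknown kernels in a periodic model with terminal constraints. Their summary of earlier work lists no guarantee for the infinite-horizon problem with an unknown kernel.

**Origin of the tools.** Assumption 1 is a version, required from every state, of explorability conditions such as that of Zanette et al. (2020). Collecting features with a regret minimizer follows Wagenmaker and Jamieson (2022). Abbasi-Yadkori et al. (2019) use a mixing exploratory policy as a substitute for resets.

The planner builds on continuous exponential weights (Cover, 1991), centroid cuts (Bertsimas and Vempala, 2004), and cuts found at increasing accuracy (Agarwal et al., 2011). Switching rarely between experts goes back to Kalai and Vempala (2005).

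The matching test is an approachability argument as in Miryoosefi et al. (2019). Predictable debiasing weights follow Deshpande et al. (2018). The matrix $G$ is the matrix geometric resampling estimator of Neu and Olkhovskaya (2020).

## Appendix B. Additional discussions

**Optimality in $T$.** A single state with two actions gives prediction with expert advice. Regret $\Omega(\sqrt T)$ is therefore unavoidable.

**Communication alone is insufficient.** Take states $\pm1$, one action that flips the state, and $\phi(s)=s$. Then $\mathcal X=\{0\}$. The trajectory is deterministic, so $r_t(x)=-s_tx$ is an oblivious sequence, and it forces regret $T$. If the states are instead independent and uniform, Assumption 1 holds, and the same rewards show that an adaptive adversary can force regret $T$.

**Limitations.** The benchmark uses long-run features. For a stationary comparator, it differs from the expected return by at most a constant times that comparator's mixing time. We do not bound the fluctuations of a single trajectory around its expectation. The polynomial factors are large and have not been optimized.

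## Appendix C. Missing proofs for Section 3

The standard results (F1)–(F5) are stated in Appendix E.

### C.1 Proof of Lemma 1

For bounded $f\ge0$, write $Pf=z^\top\bar\phi$. Then $0\le Pf\le\sqrt2\|z\|$, so for $z\neq0$,
$$\mathbb E_qPf\ge\frac{\mathbb E_q(Pf)^2}{\sqrt2\|z\|}\ge\frac{\sigma'\|z\|}{\sqrt2}\ge\frac{\sigma'}2Pf(s,a).$$
If $|z^\top\bar\phi|\le1$ everywhere, Assumption 1 gives $\sigma\|z\|^2\le1$. For a unit vector $v$, the function $v^\top\bar M_\pi^k\bar\phi$ is a conditional expectation bounded by $\sqrt2$. This gives the last claim. ∎

### C.2 Proof of Lemma 2

Let $\mathcal W=\{W\succeq0:\mathrm{tr}\,W=1\}$ and $L=\lceil2000/\sigma^2\rceil$. Run online gradient descent on $\mathcal W$ with losses $\langle W,Z_l\rangle$, where $Z_l$ is symmetric and $\|Z_l\|_F\le3$. By (F1), its iterates $W_l$ satisfy
$$\langle W_l,Z_l\rangle\ge0.9\sigma\ \text{ for all }l\le L\quad\Longrightarrow\quad\frac1L\sum_lZ_l\succeq0.8\sigma I.\tag{3}$$
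We use this twice. Below, $n$ is a sufficiently large polynomial in $d,H,1/\sigma,\log|\mathcal A|$.

*Step 1: Collect data.* Consider the $H$-step problem with terminal reward $\frac12\bar\phi^\top W\bar\phi$. Its optimal value is at least $\sigma/2$ from every state. It is a linear MDP in the features $\frac12\mathrm{vec}(\bar\phi\bar\phi^\top)$. By Lemma 1, each coordinate of $\psi$ has total variation at most $\sigma^{-1/2}$. Padding with zeros to dimension $\lceil4(d+1)^2/\sigma\rceil$ therefore meets the normalization in (F2).

In round $l$, run LSVI-UCB for $n$ consecutive episodes with $W=W_l$. Let $Z_l$ average the terminal matrices $\bar\phi\bar\phi^\top$. By (F2) and Azuma's inequality, the premise of (3) holds with probability at least $0.9$. The Gram matrix of the collected transitions is then at least $nI$.

*Step 2: Plan from the current state.* Given $W\in\mathcal W$, set $\hat Z_H=\bar\phi\bar\phi^\top$. Going backward, let $\pi_h$ be the softmax policy for $\langle W,\hat Z_h\rangle$ with inverse temperature $20H\log(2|\mathcal A|)/\sigma$. Let $\hat Z_{h-1}$ be the entrywise least-squares estimate of $P[\hat Z_h(\cdot,\pi_h)]$.

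Apply (F3) to softmax averages of functions bounded by 2, where both the functions and the logits are quadratic in $\phi$ with polynomially bounded coefficients. This class has log covering number $\widetilde{\mathcal O}(d^2)$. So, except with probability $0.1$, success of Step 1 implies that every regression in the class has uniform error at most $\sigma/(40(d+1)H)$.

By backward induction, all our regression targets belong to this class. Indeed, the entries of $\hat Z_h$ stay bounded by 2, and for $h<H$ Lemma 1 bounds their coefficients.

Consequently, for every $s$ and $W$, the matrix $\hat Z_1(s,\pi_1)$ is within $\sigma/40$ in Frobenius norm of the policy's true terminal second moment. Each softmax loses at most $\sigma/(20H)$, so the same induction gives $\langle W,\hat Z_1(s,\pi_1)\rangle\ge0.9\sigma$.

Apply (3) to these estimates at the current state, and execute one of the $L$ policies uniformly at random. Play arbitrarily if the regressions are undefined. Steps 1 and 2 together have fixed length. From any starting state, their last pair has second moment at least $0.8\cdot0.775\,\sigma I\succeq\frac\sigma2I$.

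*Step 3: Repeat.* Run this procedure repeatedly, discarding its data each time. The starting states form a Markov chain. By Lemma 1, it satisfies Doeblin's condition with constant $\sigma/4$. Let $\mu$ be the law of the last pair when the procedure starts from the invariant law. Then $\lceil12\log T/\sigma\rceil+1$ repetitions suffice. ∎

### C.3 Proof of Lemma 3

The Bellman equation shows that $Q$ is affine in $\phi$. Let $z$ be its gradient. On the features, $|Q|\le1/\kappa\le T$. From any pair, we may call REGENERATE and then act optimally. Hence
$$Q(\phi(s,a))\ge-\tau+(1-\kappa)^\tau\big(Q(y)-2T^{-2}\big)\ge Q(y)-3\tau .$$
Under $\mu$, the variable $Y=z^\top(\phi-y)$ has mean zero and is at least $-3\tau$. Thus $\mathbb E|Y|\le6\tau$, and
$$\tfrac\sigma2\|z\|^2\le\mathbb EY^2\le2\|z\|\,\mathbb E|Y|\le12\tau\|z\| .$$
This gives $2\|z\|\le D$.

Under any policy, $\mathbb EQ(\phi_t)\ge w^\top\mathbb E\phi_t+(1-\kappa)\mathbb EQ(\phi_{t+1})$. Averaging over time gives $w^\top x\le\kappa Q(x)\le\kappa Q(y)+\kappa D$ for $x\in\mathcal X$. Finally, $\kappa Q(y)=\max_{x'\in\mathcal X_\kappa}w^\top x'$, so the distance bound follows by separation. ∎

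### C.4 Proof of Theorem 1

Let $\Pi_+$ contain the stationary policies with $\inf_{s,a}\pi(a|s)>0$, and let $\mathcal X_+=\{x^\pi:\pi\in\Pi_+\}$. The $H$-step path law of such a policy dominates a fixed positive multiple of that of any policy. By Assumption 1 and Lemma 1, its $H$-step kernel satisfies Doeblin's condition. It therefore converges to a unique invariant law from every state.

Let $\pi_0,\pi_1\in\Pi_+$ have invariant state laws $\nu_0,\nu_1$. For $\theta\in(0,1)$, put $\nu=(1-\theta)\nu_0+\theta\nu_1$ and $f=\theta\,d\nu_1/d\nu\in[0,1]$. The policy $(1-f)\pi_0+f\pi_1$ lies in $\Pi_+$ and has invariant law $\nu$. Its long-run feature is $(1-\theta)x^{\pi_0}+\theta x^{\pi_1}$. So $\mathcal X_+$ is convex.

Take $Q$ from Lemma 3. Let $\pi$ be greedy for $Q$ with probability $1-\kappa$ and uniform otherwise. Averaging the Bellman equation gives
$$w^\top x^\pi\ge\kappa Q(x^\pi)-\kappa D\ge\sup_{x\in\mathcal X}w^\top x-3\kappa D .$$
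Set $\kappa=1/T$ and let $T\to\infty$, noting that $D=\mathcal O(\log T)$. By separation, $\mathcal X$ lies in the compact convex set $\mathcal Z=\mathrm{cl}\,\mathcal X_+$.

Slater's theorem gives strong duality and dual attainment over $\mathcal Z$. The dual function over $\Pi$ is the same, since $\mathcal X_+$ is dense in $\mathcal Z$. The primal value is also the same: mix a maximizer with an arbitrarily small amount of the strictly feasible point, and approximate the result from $\mathcal X_+$. ∎

## Appendix D. Missing proofs for Section 4

We first make three reductions.

- By coupling, we may suppose that each completed call to REGENERATE ends in an exact sample of $\mu$, independent of the history before the call. This changes each $\mathbb E\phi_t$ by at most $2T^{-2}$.
- Stage 0 has length $n_0=\widetilde{\mathcal O}(d^4\tau^5\sigma^{-9})$. We may assume $T\ge n_0$, since otherwise the bounds are trivial.
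- Reaching the checkpoint of stage $i-1$ takes at least $\delta_i^{-2}$ steps. Hence every stage that is prepared has $\delta_i\ge T^{-1/2}$.

The last fact shows that each phase has $\mathcal O(\log T)$ stages. It also gives
$$\Big|\frac{p_t(j)}{p_{t-1}(j)}-1\Big|\le\frac8{\sqrt T}\le\frac{\epsilon_i}{100},\qquad\alpha_t(j)\ge\frac{p_{t-1}(j)}2\ge\frac1{8d}.\tag{4}$$
In particular, $\alpha_t$ is a probability vector.

### D.1 Proof of Lemma 4

Fix a phase and let $X\sim\rho$. By (F5) and the accuracy of $c$ and $\Sigma$, the following hold for an absolute constant $C_1\ge1$.

(a) For every affine $h$ and every anchor, $\mathbb P(h(X)\ge h(x^j))\ge1/e-0.11\ge1/4$. In particular, the anchors lie in $\mathcal K$.

(b) If $\|v\|_\Sigma\le1/4$, then $\log\mathbb Ee^{v^\top(X-c)}\le\|v\|_\Sigma/(100\sqrt d)+C_1\|v\|_\Sigma^2$.

(c) $\mathbb E\Delta(X)\le d$.

We also need the following bound.

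(d) Every $x\in\mathcal K$ satisfies $\|x-c\|_{\Sigma^{-1}}\le4(d+1+\Delta(x))$.

To prove (d), put $\theta=1/(d+1+\Delta(x))$. The density of $(1-\theta)X+\theta x$ is at most $(1-\theta)^{-d}e^{\theta\Delta(x)}\rho\le e^2\rho$. By Jensen's inequality, its mean differs from $\mathbb EX$ by at most $e$ in the $\mathrm{Cov}(\rho)^{-1}$-norm. That difference is $\theta(x-\mathbb EX)$, and (d) follows.

*Effect of a cut.* By (d) and induction, valid cuts never remove a point within $1/T$ of $\mathcal X^*$. On the other hand, a cut removes every point with $h\ge1$ and $\Delta\le10d$. By (a), (c) and Markov's inequality, it removes $\rho$-mass at least $0.15$.

*Surplus in one phase.* Set $c_1=10^{-4}/C_1$. Let $\mathsf u$ be the uniform law on the initial ball, and define
$$\Phi=B\log\int_{\mathcal K}e^{R/B}\,d\mathsf u .$$
Initially $\Phi=0$. By the power mean inequality, increasing $B$ cannot increase $\Phi$.

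Let $U$ be the total reward function of the phase, and put $v=\nabla U/B$. One step changes $\|v\|_\Sigma$ by at most $2/B$, so $\|v\|_\Sigma\le100c_1/\sqrt d$. By Cauchy–Schwarz and (b), the increase in $\Phi$ is at most
$$U(c)+B\Big(\frac{\|v\|_\Sigma}{100\sqrt d}+2C_1\|v\|_\Sigma^2-0.08\cdot\mathbf 1\{\text{cut}\}\Big).$$
Let $E=2\sqrt T\log2d$. By (F1), the planned reward in the phase is at least
$$\tfrac12U(c)+\tfrac12\max_jU(x^j)-E\ \ge\ U(c)+\frac{B\|v\|_\Sigma}{20\sqrt d}-E .$$
The planned reward therefore exceeds the increase in $\Phi$ by at least
$$\frac{B\|v\|_\Sigma}{50\sqrt d}+0.08B\cdot\mathbf 1\{\text{cut}\}-E .$$
This is at least $-E$ in the last phase. In every other phase it is at least $c_1B/d-E\ge3c_1B/(4d)$.

*Summing over phases.* Suppose there are $K$ phases, with parameters $B_1,\dots,B_K$. For $x\in\mathcal X^*$, Jensen's inequality on the ball of radius $1/T$ around $x$ shows that the final potential, computed with $B_K$, is at least $\sum_tr_t(x)-B_Kd\log2T$. The update of $B$ gives
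$$B_Kd\log2T=B_1d\log2T+\frac{c_1}{4d}\sum_{k<K}B_k .$$
Hence
$$\sum_t\big(r_t(x)-r_t(x_t)\big)\le B_1d\log2T+E-\frac{c_1}{2d}\sum_{k<K}B_k .$$
This proves the regret bound. The left side is at least $-3T$, so $B_{K-1}\le\mathrm{poly}(d,T)$. Geometric growth of $B$ now gives $K=\mathcal O(d^2\log^2(2dT))$. ∎

### D.2 Proof of Lemma 5

The pair $(z_j,\pi_j)$ is $\mathcal G$-measurable. Each weight $\omega$ is determined before the corresponding next state is seen. Since $\Lambda_{j,0}\succeq I$ and $\|z_j\|\le3$, the halving rule ensures $|\omega|\le5$. This proves the first two claims.

For the rest, use induction over the stages of a phase. Write $\kappa,\epsilon,\delta$ for the parameters of stage $i$, and use primes for stage $i-1$. For large $C_0$, each concentration bound below fails with probability at most $(2dT)^{-20}$. By (F5), the same can be arranged for step 1 of the planner. A union bound then suffices.

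*Step 1: The batches concentrate.* First let $i\ge2$. With the required probability, all runs have length at most $\iota/\kappa'$. Restarts take at most $3\tau\le3/\kappa'$ steps. By (4), each restart produces a plain run with label $j$ with conditional probability at least $1/(16d)$. By the choice of $n_{i-1}$ and Chernoff's bound, all batches are completed on time.

Plain runs with label $j$ are independent runs of $\pi_j'$ from $\mu$. Let
$$V_j=\kappa'\,\mathbb E\sum_{t\in\text{run}}\bar\phi_t\bar\phi_t^\top\succeq\frac{\kappa'\sigma}2I .$$
Truncating runs at length $\iota/\kappa'$ changes $V_j$ by $\mathcal O(e^{-\iota})$, which is negligible. After normalization by $V_j$, each truncated summand has norm $\mathcal O(\iota/(\kappa'\sigma))$. Since $m'\ge\iota^4/(\kappa'\sigma)$, (F4) gives
$$0.9\,\frac{m'}{\kappa'}V_j\preceq\Lambda_{j,l}\preceq1.1\,\frac{m'}{\kappa'}V_j\qquad(0\le l\le\iota).\tag{5}$$
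For $i=1$, (5) holds in the same way with $\kappa'=1$. In both cases $\Lambda_{j,0}\succeq I$.

*Step 2: The data cover the search balls.* We claim that
$$\beta\|\bar x\|_{\Lambda_{j,0}^{-1}}\le\delta\qquad\text{for all }x\in\mathcal B_j.\tag{6}$$
For $i=1$, this follows from (5), $\|\bar x\|^2\le10$, and the choice of $m_0$.

For $i\ge2$, put $u=\Gamma^{-1}e_j'/\kappa'$. By induction, $\|u\|\le1/2$. The probability law $(1+u^\top(\phi-y))\mu$ is at most $2\mu$ and has mean feature $y+e_j'/\kappa'$. Runs of $\pi_j'$ from this law therefore have mean feature exactly $z_j'$. By Jensen's inequality, $(v^\top\bar z_j')^2\le2v^\top V_jv$ for every $v$.

Each $x\in\mathcal B_j$ is within $3\kappa'D$ of $z_j'$. Since $\kappa'\le\sigma/D^2$,
$$\|\bar x\|_{V_j^{-1}}\le\sqrt2+3\kappa'D\sqrt{2/(\kappa'\sigma)}\le6 .$$
Now (5) and the choice of $m'$ give (6).

*Step 3: Matching is correct.* Let $\Lambda\succeq\Lambda_{j,0}$ be the pooled Gram matrix. The functions $v^\top\phi(\cdot,\pi_w)$ with $\|v\|,\|w\|\le1$ are $\mathcal O(T\log2|\mathcal A|)$-Lipschitz in $(v,w)$. Apply (F3) to this class, and Hoeffding's inequality to $\tilde y$. This gives
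$$\|\tilde e(x,\pi_w)-e_\kappa(x,\pi_w)\|\le\beta\|\bar x\|_{\Lambda^{-1}}+\delta\qquad\text{for all $x\in\mathbb R^d$ and }\|w\|\le1.\tag{7}$$
We have $\|\widetilde M_\pi\|\le\sqrt T$ and $\epsilon\ge1200/\sqrt T$. By (F1), both gradient loops have average regret at most $\epsilon/2$.

If a test passes, its average gain vector has norm at most $3\epsilon/2$. Residuals are affine in the policy, so (6) and (7) give $\|e_j\|\le3\epsilon/2+2\delta\le2\epsilon$.

If all tests for $j$ fail, then $\min_{\mathcal B_j}\ell\ge\epsilon/2$. By (2), $h(x)$ is $2/\epsilon$ times the minimum of $\ell$ on the ball of radius $2\kappa D$ around $x$. So $h(x^j)\ge1$.

It remains to check validity. The policy $\pi_w$ is within $1/T$ of greedy for $w$ at every state. If $x'$ is the mean feature of a run of $\pi$ from $\mu$, then
$$w^\top e_\kappa(x',\pi_w)=(1-\kappa)\,w^\top(M_\pi-M_{\pi_w})\bar x'\le1/T .$$
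By linearity, the bound $w^\top e_\kappa(x',\pi_w)\le1/T$ extends to all $x'\in\mathcal X_\kappa$.

Let $x$ be within $1/T$ of $\mathcal X^*$. Lemma 3 gives $x'\in\mathcal X_\kappa$ with $\|x'-x\|\le2\kappa D$. The point $c+x'-x$ is the midpoint of two points in opposite search balls. Also, $x-c$ is a combination of half-differences of opposite anchors, with coefficients of $\ell_1$-norm at most $10\sqrt d\|x-c\|_{\Sigma^{-1}}$. By (6),
$$\beta\|\bar x'\|_{\Lambda^{-1}}\le\delta\big(1+10\sqrt d\|x-c\|_{\Sigma^{-1}}\big).$$
Using (7) and $1/T\le\delta$,
$$h(x)\le\frac2\epsilon\ell(x')\le\frac{2\delta}\epsilon\big(3+10\sqrt d\|x-c\|_{\Sigma^{-1}}\big)\le\frac{1+\|x-c\|_{\Sigma^{-1}}}{60d}.$$

*Step 4: Debiasing is accurate.* By (5), each batch reduces $\|v_l\|_{\Lambda_{j,0}^{-1}}$ by a factor of at least four, so there is no early stop. Telescoping gives
$$\hat f_j=M_{\pi_j}(\bar z_j-v_\iota)+\xi_j,\qquad\|M_{\pi_j}v_\iota\|\le T^{-12}.$$
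Moreover, $\sum\omega^2\le2\|\bar z_j\|^2_{\Lambda_{j,0}^{-1}}\le2\delta^2/\beta^2$. Azuma's inequality for predictable weights, applied to each coordinate, gives $\|\xi_j\|\le\delta\le\epsilon$. Finally, Hoeffding's inequality for bounded vectors gives $\|\hat y-y\|\le1/(64N)=\epsilon/\kappa$. ∎

### D.3 Proof of Lemma 6

Fix a stage $i\ge1$, and write $\kappa=\kappa_i$ and $\epsilon=\epsilon_i$. The adversary is oblivious, and the tracker reports cuts only at the end of a stage. Therefore $\mathcal G$ determines whether this stage occurs, its first and last steps, and all its weights $p_t$. Let $n\le n_i$ be its number of playing steps.

*Step 1: The correction is unbiased.* Define $u^\circ_{t,j}$ by (1), without truncation and with $\hat f_j$ replaced by $M_{\pi_j}\bar z_j+\xi_j$.

Since $0\preceq\hat\Gamma_l\preceq2I$, we have $\|G\|\le N$. The matrix $G$ is independent of $(\mathcal G,\hat y,\xi_j)$, and $\Gamma\,\mathbb EG=I-(I-\Gamma)^N$. Also $\hat y$ is unbiased and $\mathbb E[\xi_j|\mathcal G]=0$. Hence
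$$\frac{\kappa\alpha_t(j)}2\,\Gamma\,\mathbb E[u^\circ_{t,j}\mid\mathcal G]=(p_t(j)-p_{t-1}(j))(z_j-y)+p_{t-1}(j)e_j+\mathcal O(T^{-10}).\tag{8}$$

On the event of Lemma 5, $\|\hat e_j\|\le5\epsilon$. By (4), the vector (1) then has norm at most $(4N/\kappa)\cdot6\epsilon<1/2$. It is not truncated, and it differs from $u^\circ_{t,j}$ by at most $T^{-11}$. Off that event, $\|u^\circ_{t,j}\|=\mathcal O(T^2)$.

Thus (8) also holds for the actual $u_{t,j}$, up to an error whose unconditional expected norm is $\mathcal O(T^{-10})$. Over all steps and stages, these errors contribute $\mathcal O(1)$ below, and we omit them.

*Step 2: A linear recursion.* Define
$$X_{t,j}=\mathbb E\big[\bar\phi_t\,\mathbf 1\{t\text{ is in a run with label }j\}\mid\mathcal G\big],$$
and let $q_t$ be the conditional probability that step $t$ is in a run.

For fixed $u$ with $\|u\|\le1/2$, the acceptance rule succeeds with probability exactly $1/2$, and
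$$\mathbb E\big[\bar\phi''\,\mathbf 1\{\text{accept}\}\big]=\tfrac12\big(\bar y+(0,\Gamma u)\big).$$
In particular, $q_t$ does not depend on the corrections. Condition first on the history through calibration, which fixes every $u_{t,j}$, and then average. After the first playing step,
$$X_{t,j}=(1-\kappa)\bar M_{\pi_j}X_{t-1,j}+\frac{\kappa\alpha_t(j)}2\Big[q_{t-2\tau}\big(\bar y+(0,\Gamma\,\mathbb E[u_{t,j}|\mathcal G])\big)+q_{t-3\tau}\,\bar y\Big],$$
where $q_t=0$ before play begins.

Once play has begun, $q_t\ge1-3\kappa\tau$. Indeed, being outside a run requires a stop during the preceding $3\tau$ steps. Replacing both $q$'s by 1 therefore causes total error $\mathcal O(\kappa\tau+n\kappa^2\tau)$, summed over $t$ and $j$.

After this replacement, (8) and the definitions of $e_j$ and $\alpha_t$ show that the last term of the recursion equals
$$p_t(j)\bar z_j-(1-\kappa)p_{t-1}(j)\bar M_{\pi_j}\bar z_j .$$
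So $E_{t,j}=X_{t,j}-p_t(j)\bar z_j$ satisfies
$$E_{t,j}=(1-\kappa)\bar M_{\pi_j}E_{t-1,j}+\zeta_{t,j},\qquad\sum_{t,j}\|\zeta_{t,j}\|=\mathcal O(1+n\kappa^2\tau).$$
The initial errors have total norm $\mathcal O(1)$. By the power bound in Lemma 1,
$$\sum_{t,j}\|E_{t,j}\|=\mathcal O\big(\sigma^{-1/2}(1/\kappa+n\kappa\tau)\big).$$

Steps outside runs add $\mathcal O(n\kappa\tau)$. Replacing $z_j$ by $x^j$ adds at most $2n\kappa D$. Including calibration, we obtain
$$\sum_{t\in\text{stage}}\big\|\mathbb E[\phi_t-x_t\mid\mathcal G]\big\|\le\widetilde{\mathcal O}\big(\tau\sigma^{-2}+\sigma^{-1/2}/\kappa+n\kappa D\big).$$

*Step 3: Sum over stages.* The parameters satisfy $\sigma^{-1/2}/\kappa\le\sqrt T$ and
$$n\kappa\le\sqrt n\cdot\kappa\sqrt{n_i}=\widetilde{\mathcal O}(d^{5/2}\sqrt n/\sigma).$$
Each stage 0 contributes at most $3n_0$. By Lemmas 4 and 5, there are $\widetilde{\mathcal O}(d^2)$ stages, except with probability $T^{-12}$. Their lengths sum to at most $T$. Jensen's inequality and Cauchy–Schwarz give
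$$\sum_t\|\mathbb E[\phi_t-x_t]\|\le\widetilde{\mathcal O}\big(d^{7/2}D\sigma^{-1}\sqrt T+d^2n_0\big).$$
Substituting $D$ and $n_0$ proves the lemma. ∎

### D.4 Proof of Theorem 2

The rewards are deterministic, affine and 1-Lipschitz. So for each $x\in\mathcal X^*$,
$$\sum_t\big(r_t(x)-\mathbb Er_t(\phi_t)\big)\le\mathbb E\sum_t\big(r_t(x)-r_t(x_t)\big)+\sum_t\|\mathbb E[\phi_t-x_t]\| .$$
Lemmas 4–6 bound the right side.

Unless step $t$ ends a phase, every anchor has $g_t(x^j)\ge b-1/T$, and hence so does $x_t$. At every step, $b-g_t(x_t)\le3$, because $x_t$ is within distance 3 of $\mathcal X^*$. With $K$ the number of phases,
$$\mathrm{Violation}(T)\le1+3\,\mathbb EK+\sum_t\|\mathbb E[\phi_t-x_t]\| ,$$
and the same lemmas apply.

It remains to bound the running time. As long as cuts are valid, $\mathcal K$ is a ball intersected with explicit halfspaces and contains a ball of radius $1/T$. So (F5) gives $c$ and $\Sigma$ in polynomial time. We count exceeding this time bound as a failure of step 1.

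The value $\max_{\mathcal K}R$ is found by convex programming. An overestimate by at most $B/2$ suffices for the proof of Lemma 4. Matching uses at most $2dT^4$ regressions per stage, and each resulting policy averages $T^2$ softmax policies. The remaining operations are matrix computations and calls to REGENERATE. ∎

## Appendix E. Auxiliary lemmas

We use the following standard results.

**(F1) Online learning.** Over $n$ rounds, projected online gradient descent on a convex set of diameter $a$, with gradients of norm at most $g$, has regret at most $ag\sqrt n$. Exponential weights on $k$ experts, with rate $\eta$ and per-round reward range $a$, has regret at most $(\log k)/\eta+\eta na^2/8$.

**(F2) LSVI-UCB** (Jin et al., 2020, Theorem 3.1). Consider an $H$-step linear MDP of dimension $d'$ with rewards in $[0,1]$, feature norms at most 1, and parameter norms at most $\sqrt{d'}$. Even with adversarially chosen initial states, LSVI-UCB has regret $\widetilde{\mathcal O}(\sqrt{d'^3H^4n})$ over $n$ episodes with probability $1-p$. The dependence on $1/p$ is logarithmic, and the running time is polynomial.

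**(F3) Adaptive regression** (a consequence of Jin et al., 2020, Lemma D.4). Let $\mathcal F$ be a class of functions $\mathcal S\to[-2,2]$ with sup-norm covering number $\mathcal N$ at scale $1/n$. Collect at most $n$ transitions, deciding whether to include each one before its next state is seen. Let $\Lambda$ be their Gram matrix. With probability $1-p$, if $\Lambda\succeq I$, then for all $f\in\mathcal F$ and $x\in\mathbb R^d$, the least-squares estimate of the affine function $Pf$ has error at $x$ at most
$$\mathcal O\Big(\sqrt{d\log(2n)+\log(\mathcal N/p)}\Big)\|\bar x\|_{\Lambda^{-1}} .$$

**(F4) Matrix Chernoff** (Tropp, 2012). Take $m$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $a$. For $0<\theta\le1$, their average lies between $(1-\theta)I$ and $(1+\theta)I$ with probability at least $1-2ke^{-m\theta^2/(3a)}$.

**(F5) Log-concave laws.**

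- A real log-concave variable $Z$ with mean 0 and variance 1 has density at most 1. It satisfies $\mathbb P(Z\ge0)\ge1/e$ and $\mathbb P(|Z|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).
- If $X$ has density proportional to $e^{f}$ on a convex body in $\mathbb R^d$, with $f$ affine, then $\max f-\mathbb Ef(X)\le d$ (Kalai and Vempala, 2006).
- Suppose the body has a membership oracle and known inner and outer balls. Then the mean and covariance of $X$ can be estimated to inverse-polynomial accuracy, relative to the covariance, in randomized polynomial time. The dependence on the failure probability is polylogarithmic (Lovász and Vempala, 2006).
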